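\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Minimax Regret in a Contract Selection Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the contract selection problem of Tekin and Liu, a seller offers bundles of contracts to $T$ buyers with ordered preferences, pays $c(n)$ to offer $n$ contracts, and competes with the best bundle of $m$ contracts. Their regret bound is of order $mT^{5/6}$ at best. We determine the minimax regret up to a factor $O(\log T)$, simultaneously for every nondecreasing cost function, every $m$ and every $T$. The upper bound holds for arbitrary sequences of types and needs no H\"older condition. For independent types with bounded density, fixed $m$ and $c(n)=n^\gamma$, we find the exact order: it is $T^{(3-\gamma)/(5-2\gamma)}$ for $\gamma<1$ and $T^{2/3}$ for $\gamma\ge1$.
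\end{abstract}

\section{Introduction}

A seller who offers a bundle of contracts to a buyer of unknown type receives a payment, and also learns an interval that contains the type. A larger bundle reveals more, but it costs more to offer and may earn less. Tekin and Liu \cite{TL} studied this tradeoff for independent types with bounded density, when the boundaries between acceptance regions are H\"older continuous with exponent $\alpha\le1$. For costs $c(n)\le n^\gamma$, their Theorem 1 and Corollary 1 give regret of order
\begin{equation}\label{eq:old}
mT^{(4+\alpha)/(4+2\alpha)}+T^{(2+2\alpha+\gamma)/(4+2\alpha)},
\end{equation}
up to logarithms.\footnote{These are the leading terms of the explicit bound in that corollary. Its $O(\cdot)$ summary retains only the second power of $T$, although the first is larger when $\gamma<2-\alpha$.} The first exponent is never below $5/6$.

In this paper we find the best possible rate. Define
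\begin{equation}\label{eq:phi}
C(k):=1+c(\max\{k,m\})-c(m),\qquad
\Phi(T):=\min_{k\in\{1,2,\ldots\}}\left\{\sqrt{kT}+\Big(\frac{C(k)}{k}\Big)^{1/3}T^{2/3}\right\}.
\end{equation}
Here $C(k)$ bounds what the seller can lose in one step by offering $k$ contracts. We give an algorithm with regret at most $30\,\Phi(T)\log T$ on every sequence of types. We also show that every algorithm has regret at least $\Phi(T)/1100$ on an instance that satisfies all the assumptions of \cite{TL}. Under those assumptions a second algorithm replaces (\ref{eq:old}) by $O(T^{\beta(\gamma)})$, with no logarithm and no dependence on $m$ or $\alpha$, where
\[
\beta(\gamma):=\frac{3-\gamma}{5-2\gamma}\quad(0<\gamma<1),\qquad \beta(\gamma):=\frac23\quad(\gamma\ge1).
\]

The problem is related to posted pricing and to bandits with large strategy sets. With one offer per step it is essentially posted pricing, where the minimax regret has order $T^{2/3}$ \cite{KL,AB}. Lipschitz bandit methods \cite{KSU} give exponent $(m+1)/(m+2)$ for $m$ offers. With a bounded density, discretizing the types and using semi-bandit methods \cite{ABL} gives exponent $2/3$ for all $m$. We regard this as the rate available from standard tools, and we know of no later paper that improves (\ref{eq:old}) in this model. The exponent $2/3$ also occurs for menus with finitely many buyer types \cite{BB} and for hidden-action contracts with two actions \cite{PBC}. Our rates are polynomially smaller for every $\gamma<1$.

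The closest recent works are those of Zuo \cite{Zuo} and of Dai, Lin and Slivkins \cite{DLS}, who use menus of lotteries to compare one buyer's value with several prices. Estimating a monotone loss by telescoping nonnegative increments, which we also do, is central in \cite{Zuo}. Placing queries at quantiles of the learner's own weights is an idea of Okoroafor et al.\ \cite{OGKG}. Our use of several scales is a form of algorithmic chaining \cite{CGGG}, and paying for extra observations was studied for unstructured bandits in \cite{SBCA}.

Section \ref{sec:form} states the model and reduces it to a linear problem. Section \ref{sec:alg} gives the first algorithm and Section \ref{sec:ana} analyzes it. Section \ref{sec:dens} treats bounded densities, Section \ref{sec:low} proves the lower bound, and Section \ref{sec:fixed} considers a fixed number of offers. Section \ref{sec:disc} returns to the related work.

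\section{Problem Formulation and Preliminaries}\label{sec:form}

A bundle $\bx$ is a set of $s=|\bx|\ge1$ contracts $0<x_1<\dots<x_s\le1$, and $x_0=0$ stands for rejection. Let ${\cal X}_m$ be the set of bundles with at most $m$ contracts. At time $t=1,\ldots,T$, where $T\ge2$, the seller offers $\bx(t)$ to a buyer of hidden type $\theta_t\in[0,1]$. It observes the accepted contract, whose value $r(\bx(t),\theta_t)$ is its revenue. The seller knows $T$ and the buyer's payoff function $U_b$.

\begin{assumption}\label{ass} \textbf{Ordered Preferences.}
There is a uniformly continuous function $g:\{(x,y):0\le x<y\le1\}\to[0,1]$, with $g(x,y)<g(y,z)$ for $x<y<z$, such that type $\theta$ accepts $x_i$ from $\bx$ exactly when
\[
g(x_{i-1},x_i)<\theta\le g(x_i,x_{i+1}).
\]
The left inequality is omitted for $i=0$ and the right one for $i=s$. The numbers $g(x_{i-1},x_i)$ are the \emph{boundaries} of $\bx$. If $\theta$ is not a boundary, the accepted contract is the smallest maximizer of $U_b(\cdot,\theta)$ on $\{x_0,\ldots,x_s\}$.
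\end{assumption}

This is Assumption 1 of \cite{TL}, with H\"older continuity weakened to uniform continuity. The last sentence records that buyers maximize their payoff, as they do in \cite{TL}.

\begin{example}\label{ex}
The data plan and spectrum payoffs of \cite{TL} give $g(x,y)=\lambda x+(1-\lambda)y$ with $0<\lambda<1$. In particular, $U_b(x,\theta)=-|x-\theta|$ is a data plan payoff with $g(x,y)=(x+y)/2$.
\end{example}

The cost $c$ is nondecreasing with values in $[0,\infty]$, and $c(m)<\infty$. With $m(t):=\max\{|\bx(t)|,m\}$, the regret is
\[
R(T):=\sup_{\bx\in{\cal X}_m}\E\sum_{t=1}^T\big[r(\bx,\theta_t)-c(m)\big]-\E\sum_{t=1}^T\big[r(\bx(t),\theta_t)-c(m(t))\big].
\]
The types are either an arbitrary sequence fixed in advance, or i.i.d.\ as in \cite{TL}. A bound for all fixed sequences implies the same bound for i.i.d.\ types.

\begin{remark}
As in \cite{TL}, a bundle of fewer than $m$ contracts is viewed as an $m$-tuple with repetitions, and so is charged $c(m)$. Our upper bounds remain true if it is charged less. The lower bound uses the convention when $m>1$, since otherwise the savings alone could make the regret negative.
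\end{remark}

Let ${\cal L}$ consist of the bundles in ${\cal X}_m$ whose contracts are multiples of $1/T$. Let $\Gamma$ consist of all their boundaries and the point $1$. Then $|\Gamma|\le T(T+1)/2+1\le T^2$. For $\tau\in\Gamma$ put $\ell_t(\tau):=\one\{\theta_t\le\tau\}$.

\begin{lemma}\label{lem:struct}
(i) The function $g$ is nondecreasing in each argument.

(ii) For each $\bx\in{\cal X}_m$ there is $\bx'\in{\cal L}$ with $r(\bx',\theta)\ge r(\bx,\theta)-1/T$ for all $\theta$.

(iii) For any $q\ge1$ points of $\Gamma$, some bundle of at most $2q$ contracts reveals $\ell_t$ at all of them.
\end{lemma}

\begin{IEEEproof}
(i) It suffices to prove $g(x,y)\le g(x,z)\le g(y,z)$ for $x<y<z$. Compare the bundles $\{x,y,z\}$ and $\{x,z\}$, omitting $x$ if it is $0$, and use only types that are boundaries of neither. If $g(y,z)<\theta<g(x,z)$, the smallest maximizer is $z$ in the first bundle and is not $z$ in the second. If $g(x,z)<\theta<g(x,y)$, it is $0$ or $x$ in the first and $z$ in the second. Both are impossible, because deleting another contract does not change the smallest maximizer.

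(ii) Round every $x_i$ down to a multiple $\bar x_i$ of $1/T$, and delete zeros and repetitions. If nothing remains, any $\bx'\in{\cal L}$ will do. Suppose that $\theta$ accepts $x_i$ from $\bx$. We may assume $\bar x_i>0$. Let $l$ be the least index with $\bar x_l=\bar x_i$. By (i), the boundary of $\bx'$ just below $\bar x_i$ satisfies
\[
g(\bar x_{l-1},\bar x_l)\le g(x_{i-1},x_i)<\theta .
\]
So $\theta$ pays at least $\bar x_i$ under $\bx'$.

(iii) The value $\ell_t(1)=1$ is known. By uniform continuity, choose $\delta\in(0,1/T)$ so that $|z-z'|\le\delta$ implies that $|g(z,z+\delta)-g(z',z'+\delta)|$ is less than the distance between any two distinct points of $\Gamma$. Let $\tau=g(x,y)$ with $x<y$ on the grid. By (i), $g(x,x+\delta)\le\tau\le g(y-\delta,y)$, so $\tau=g(z_\tau,z_\tau+\delta)$ for some $z_\tau\in[x,y-\delta]$. The intervals $[z_\tau,z_\tau+\delta]$ of distinct points $\tau$ are disjoint by the choice of $\delta$. The bundle formed by their nonzero endpoints therefore has each chosen $\tau$ as a boundary, and the accepted contract shows whether $\theta_t\le\tau$.
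\end{IEEEproof}

Revenue can be written as
\[
r(\bx,\theta)=\sum_{i=1}^s(x_i-x_{i-1})\one\{\theta>g(x_{i-1},x_i)\}.
\]
For $\bx\in{\cal L}$, let $w_{\bx}$ be the probability vector on $\Gamma$ with mass $x_i-x_{i-1}$ at $g(x_{i-1},x_i)$ and the remaining mass $1-x_s$ at $1$. Then $1-r(\bx,\theta_t)=\ip{w_{\bx}}{\ell_t}$. Let $W$ be the convex hull of these vectors. It contains a vector of full support.

To \emph{exploit with} $\mu\in W$, the seller writes $\mu=\sum_{\bx}\lambda_{\bx}w_{\bx}$, offers $\bx\sim\lambda$, and draws $\tau_t\sim w_{\bx}$. Then $\tau_t$ has law $\mu$, the seller knows $\ell_t(\tau_t)$, and the expected revenue is $1-\ip{\mu}{\ell_t}$.

Both of our algorithms decide by an independent lottery whether to explore or to exploit with a vector $\mu_t$. Suppose that $C(|\bx(t)|)\one\{t\text{ is an exploration step}\}$ has expectation at most $\kappa$ for each $t$. Then Lemma \ref{lem:struct}(ii) gives
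\begin{equation}\label{eq:red}
R(T)\le1+\kappa T+\max_{w\in W}\E\sum_{t=1}^T\ip{\mu_t-w}{\ell_t}.
\end{equation}

Both algorithms form estimates $\hat\ell_t$ and follow the regularized leader:
\begin{equation}\label{eq:ftrl}
\mu_t\text{ minimizes }\Psi_t(\mu):=\Psi(\mu)+\sum_{t'<t}\ip{\mu}{\hat\ell_{t'}}\text{ over }W.
\end{equation}
Here $\Psi$ is convex, continuous, and differentiable at each $\mu_t$. We recall two standard facts. Let $B$ be the Bregman divergence of $\Psi$. Optimality of $\mu_t$ gives $\Psi_{t+1}(\nu)\ge\Psi_t(\mu_t)+B(\nu,\mu_t)+\ip{\nu}{\hat\ell_t}$ for $\nu\in W$. Taking $\nu=\mu_{t+1}$ and summing, we get for every $w\in W$
\begin{equation}\label{eq:btl}
\sum_{t=1}^T\min_{\nu\in W}\big\{\ip{\nu}{\hat\ell_t}+B(\nu,\mu_t)\big\}\le\sum_{t=1}^T\ip{w}{\hat\ell_t}+\Psi(w)-\min_W\Psi .
\end{equation}
Also, for probability vectors $\nu,\mu$, a vector $v\ge0$ and $\eta>0$,
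\begin{equation}\label{eq:gibbs}
\ip{\nu}{v}+\frac{\KL(\nu\|\mu)}{\eta}\ \ge\ -\frac1\eta\log\ip{\mu}{e^{-\eta v}}\ \ge\ \ip{\mu}{v}-\frac\eta2\ip{\mu}{v^2}.
\end{equation}
The first inequality is Jensen's. The second uses $\log y\le y-1$ and $e^{-y}\le1-y+y^2/2$ for $y\ge0$.

\section{A Learning Algorithm for Arbitrary Types}\label{sec:alg}

We call the first algorithm \emph{quantile learning with multiscale offers} (QLMO). Exploitation steps give a coarse estimate of $\ell_t$ at no extra cost. Exploration steps estimate only the corrections from one scale to the next. A correction vanishes except near the buyer's type, so it has a small second moment and needs to be sampled only rarely.

The parameters are an integer $J\ge0$ and a positive multiple $K$ of $b:=2^J$. Put
\[
K_j=2^jK,\qquad p_j=\frac{2J}{KK_j},\qquad \eta=\sqrt{\frac{\log T}{KT}},\qquad
\Psi(\mu)=\frac1\eta\sum_{\tau\in\Gamma}\mu(\tau)\log\mu(\tau).
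\]
Since $y\log y$ has slope $-\infty$ at $0$, the vector $\mu_t$ in (\ref{eq:ftrl}) has full support.

The \emph{cells} of level $j$ are the intervals $((i-1)/K_j,i/K_j]$, $1\le i\le K_j$. For $1\le j\le J$, divide them into $K_j/b$ \emph{blocks} of $b$ consecutive cells. Each block of level $j$ will be explored with probability $p_j$. The total probability of exploration is
\[
p=\sum_{j=1}^J\frac{K_j}{b}p_j=\frac{2J^2}{bK}\le\frac{2J^2}{4^J}\le\frac12 .
\]

At time $t$, partition $(0,1]$ into left-open, right-closed intervals $I(\tau)$ of lengths $\mu_t(\tau)$, arranged in increasing order of $\tau$. Let $H(u)=\ell_t(\tau)$ for $u\in I(\tau)$, and $H(u)=0$ for $u\le0$. Then
\begin{equation}\label{eq:step}
H(u)=\one\{u>u_t\},\qquad u_t:=\mu_t(\{\tau:\tau<\theta_t\}).
\end{equation}
With $V$ uniform on $[0,1]$ and drawn afresh, define for $u\in(0,1]$ and $0\le j\le J$
\[
a_j(u):=\frac{\lceil K_ju\rceil-2+V}{K_j}.
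\]
Since $\lceil2y\rceil\ge2\lceil y\rceil-1$ and $V\le1$, we have
\begin{equation}\label{eq:nest}
a_0(u)\le a_1(u)\le\dots\le a_J(u)<u,\qquad a_j(u)\ge u-2/K_j .
\end{equation}
Both $a_{j-1}$ and $a_j$ are constant on each cell of level $j$, so together they take at most $2b$ values on a block. By Lemma \ref{lem:struct}(iii), a bundle of at most $4b$ contracts reveals $H$ at all these values.

\begin{center}
\fbox{\begin{minipage}{0.92\columnwidth}
QLMO at time $t$
\begin{enumerate}
\item Compute $\mu_t$ by (\ref{eq:ftrl}). Select at most one block, each block of level $j$ having probability $p_j$.
\item EXPLORE, if a block $\Lambda$ of level $j$ was selected. Offer the bundle just described and set
\[
\hat H(u)=\frac{H(a_j(u))-H(a_{j-1}(u))}{p_j}\,\one\{u\in\Lambda\}.
\]
\item EXPLOIT with $\mu_t$ otherwise. Draw $Z$ uniformly from $I(\tau_t)$ and set
\[
\hat H(u)=\frac{K\,\ell_t(\tau_t)}{1-p}\,\one\{\lceil Ku\rceil=\lceil KZ\rceil+1\}.
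\]
\item Let $\hat\ell_t(\tau)$ be the average of $\hat H$ over $I(\tau)$, for each $\tau\in\Gamma$.
\end{enumerate}
\end{minipage}}
\end{center}

\section{Analysis of the Regret of QLMO}\label{sec:ana}

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, for every sequence of types, QLMO satisfies
\[
R(T)\le1+4\sqrt{KT\log T}+\frac{2T}{bK}\big(1+J^2C(4b)\big),
\]
where $J^2C(4b)$ is read as $0$ if $J=0$.
\end{theorem}

\begin{remark}
The square root involves only the coarse resolution $K$, while the discretization error $2T/(bK)$ is that of the fine resolution $bK$. This separation is what allows rates below $T^{2/3}$.
\end{remark}

\begin{IEEEproof}
Let $\E_t$ denote expectation given the history before time $t$. By (\ref{eq:step}) and (\ref{eq:nest}), $\hat\ell_t\ge0$.

We first bound the bias. In an exploitation step $Z$ is uniform on $(0,1]$ and $\ell_t(\tau_t)=H(Z)$. Such steps therefore contribute
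\[
K\int_{(\lceil Ku\rceil-2)/K}^{(\lceil Ku\rceil-1)/K}H(v)\,dv=\E_V H(a_0(u))
\]
to $\E_t\hat H(u)$. Explorations of level $j$ contribute $\E_V[H(a_j(u))-H(a_{j-1}(u))]$. The sum telescopes to $\E_t\hat H(u)=\E_VH(a_J(u))$. By (\ref{eq:step}) and (\ref{eq:nest}), this is at most $H(u)$, with equality unless $u_t<u\le u_t+2/K_J$. Hence
\begin{equation}\label{eq:bias}
\E_t\hat\ell_t(\tau)\le\ell_t(\tau)\text{ for all }\tau,\qquad
\E_t\ip{\mu_t}{\hat\ell_t}\ge\ip{\mu_t}{\ell_t}-\frac{2}{bK}.
\end{equation}

Next we bound the second moment. Jensen's inequality gives $\ip{\mu_t}{\hat\ell_t^{\,2}}\le\int_0^1\hat H^2$. In an exploitation step $\hat H$ is at most $K/(1-p)$ and is supported on a set of length at most $1/K$. The difference $H(a_j(u))-H(a_{j-1}(u))$ is $0$ or $1$, and it vanishes unless $u_t<u\le u_t+4/K_j$. Summing over the disjoint blocks of each level,
\begin{equation}\label{eq:var}
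\E_t\ip{\mu_t}{\hat\ell_t^{\,2}}\le\frac{K}{1-p}+\sum_{j=1}^J\frac{4}{K_jp_j}\le4K.
\end{equation}

On $W$ we have $B=\KL/\eta$ and $-2\log T/\eta\le\Psi\le0$. So (\ref{eq:btl}) and (\ref{eq:gibbs}) give
\[
\sum_t\ip{\mu_t-w}{\hat\ell_t}\le\frac{2\log T}{\eta}+\frac\eta2\sum_t\ip{\mu_t}{\hat\ell_t^{\,2}}.
\]
Taking expectations and using (\ref{eq:bias}) and (\ref{eq:var}),
\[
\E\sum_t\ip{\mu_t-w}{\ell_t}\le\frac{2\log T}{\eta}+2\eta KT+\frac{2T}{bK}=4\sqrt{KT\log T}+\frac{2T}{bK}.
\]
Now apply (\ref{eq:red}) with $\kappa=2J^2C(4b)/(bK)$.
\end{IEEEproof}

\begin{corollary}\label{cor:main}
For every $c$, $m$ and $T\ge2$ there are $J$ and $K$, depending only on these, for which QLMO has $R(T)\le30\,\Phi(T)\log T$ on every sequence of types.
\end{corollary}

\begin{IEEEproof}
Let $k$ attain the minimum in (\ref{eq:phi}). Take $J=0$ if $k<8$, and $J=\lfloor\log_2(k/4)\rfloor$ otherwise. Then $k/8<b\le k$, and $4b\le k$ if $J\ge1$. Put $A=(1+J^2)C(k)/k$, so that the last term in Theorem \ref{thm:main} is at most $16AT/K$. Let $K$ be the least multiple of $b$ that is at least $K_*=(A^2T/\log T)^{1/3}$. Since $K_*\le K\le K_*+k$,
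\[
R(T)\le1+4\sqrt{kT\log T}+20(A\log T)^{1/3}T^{2/3}.
\]
Comparison with $k=1$ in (\ref{eq:phi}) gives $\sqrt{kT}\le2T^{2/3}$. Hence $2^J\le T^{1/3}$ and $1+J^2\le3\log^2T$. The last term is thus at most $30(C(k)/k)^{1/3}T^{2/3}\log T$, and the first two sum to at most $6\sqrt{kT}\log T$.
\end{IEEEproof}

\section{A Learning Algorithm for Types with Bounded Density}\label{sec:dens}

In this section the types are i.i.d., with distribution function $F$ and density at most a known $f_{\max}$. The cells can then be fixed in the type space, and the logarithm can be removed for power costs. We call the resulting algorithm \emph{interval learning with multiscale offers} (ILMO). It uses the square root regularizer of \cite{AB,ABL} at the coarse level and conditional entropies at the finer levels. Its estimates contain a soft minimum over a subtree, a device used for another purpose in \cite{KLM}.

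The parameters are integers $K\ge1$ and $J\ge0$, and positive numbers $p_1,\ldots,p_J$ with $p:=\sum_jp_j\le1/2$. Again $K_j=2^jK$. A cell of level $j$ is now a nonempty intersection of $\Gamma$ with one of the intervals $[(i-1)/K_j,i/K_j)$, the last of which is taken closed. Cells of level $0$ are called \emph{groups}, and $G(\tau)$ is the group containing $\tau$. Let $y_j(\tau)$ be the least point in the level $j$ cell of $\tau$. ILMO uses (\ref{eq:ftrl}) with
\[
\Psi(\mu)=-\frac2{\eta_0}\sum_G\sqrt{\mu(G)}+\sum_{j=1}^J\frac1{\eta_j}\sum_G\ \sum_{\substack{A\subseteq G\\ A\text{ a level }j\text{ cell}}}\mu(A)\log\frac{\mu(A)}{\mu(G)},
\]
where $\eta_0=T^{-1/2}$ and $\eta_j=\sqrt{jK_jp_j/(f_{\max}T)}$.

Each term is convex. Every cell has positive mass under $\mu_t$, for otherwise the derivative of $\Psi$ towards a vector of full support would be $-\infty$. (This comes from a square root if some group has mass zero, and from a term $y\log y$ if none has.) So $\Psi$ is differentiable at $\mu_t$, and direct calculation gives
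\begin{equation}\label{eq:breg}
B(\nu,\mu)=\sum_G\frac{\big(\sqrt{\nu(G)}-\sqrt{\mu(G)}\big)^2}{\eta_0\sqrt{\mu(G)}}+\sum_{j=1}^J\frac1{\eta_j}\sum_G\nu(G)\,\KL_j\big(\nu(\cdot|G)\,\|\,\mu(\cdot|G)\big).
\end{equation}
Here $\KL_j$ is the divergence between the distributions induced on the cells of level $j$.

\begin{center}
\fbox{\begin{minipage}{0.92\columnwidth}
ILMO at time $t$
\begin{enumerate}
\item Compute $\mu_t$ by (\ref{eq:ftrl}). Select at most one level, level $j$ having probability $p_j$.
\item EXPLORE, if level $j$ was selected. Use at most $2K_j$ contracts to learn $\ell_t$ at the least point of every level $j$ cell. Set $\hat\ell_t(\tau)=D_j(\tau)-M_j(G(\tau))$, where
\[
D_j(\tau)=\frac{\ell_t(y_j(\tau))-\ell_t(y_{j-1}(\tau))}{p_j},\qquad
M_j(G)=-\frac1{\eta_j}\log\ip{\mu_t(\cdot|G)}{e^{-\eta_jD_j}}.
\]
\item EXPLOIT with $\mu_t$ otherwise. With $G=G(\tau_t)$, set
\[
\hat\ell_t(\tau)=\frac{\ell_t(\tau_t)\,\one\{\tau\in G\}}{(1-p)\mu_t(G)}.
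\]
\end{enumerate}
\end{minipage}}
\end{center}
The vector $D_j$ is nonnegative. It is observable because $y_{j-1}(\tau)$ is also the least point of a cell of level $j$.

\begin{theorem}\label{thm:dens}
Under Assumption \ref{ass}, for i.i.d.\ types with density at most $f_{\max}$, ILMO satisfies
\[
R(T)\le1+4\sqrt{KT}+2\sum_{j=1}^J\sqrt{\frac{jf_{\max}T}{K_jp_j}}+\frac{f_{\max}T}{K_J}+T\sum_{j=1}^Jp_jC(2K_j).
\]
\end{theorem}

\begin{IEEEproof}
Now $\E_t$ also averages over $\theta_t$, so $\E_t\ell_t=F$ on $\Gamma$. Let $Y_t$ be the minimum on the left of (\ref{eq:btl}).

Consider an exploration step of level $j$, and keep only the $j$th entropy term of (\ref{eq:breg}). The vector $D_j$ is constant on cells of level $j$. The first inequality of (\ref{eq:gibbs}), applied in each group, therefore gives $Y_t\ge0$.

In an exploitation step, let $h$ be the value of $\hat\ell_t$ on $G=G(\tau_t)$, and let $q=\mu_t(G)$. Keeping only the square root term of $G$,
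\[
Y_t\ge\min_{v\in\mathbb{R}}\Big\{hv^2+\frac{(v-\sqrt q)^2}{\eta_0\sqrt q}\Big\}=\frac{hq}{1+\eta_0h\sqrt q}\ge hq-\eta_0h^2q^{3/2}.
\]
Since $\tau_t\sim\mu_t$, the two cases give
\begin{equation}\label{eq:Y}
\E_tY_t\ge\ip{\mu_t}{F}-\frac{\eta_0}{1-p}\sum_G\sqrt{\mu_t(G)}\ge\ip{\mu_t}{F}-2\eta_0\sqrt K .
\end{equation}

Next fix $\tau$, and put $G=G(\tau)$ and $d_j=F\circ y_j-F\circ y_{j-1}$. The density bound gives $0\le d_j\le2f_{\max}/K_j$. Averaging over $\theta_t$, we have $p_j\E_tD_j=d_j$ and $p_j\E_tD_j^2=d_j/p_j$. By the second inequality of (\ref{eq:gibbs}), explorations of level $j$ contribute at most
\[
d_j(\tau)-\ip{\mu_t(\cdot|G)}{d_j}+\frac{\eta_jf_{\max}}{K_jp_j}
\]
to $\E_t\hat\ell_t(\tau)$. Exploitation contributes $\ip{\mu_t(\cdot|G)}{F}$. The $d_j$ telescope and $y_0$ is constant on $G$, so
\begin{align}
\E_t\hat\ell_t(\tau)&\le F(y_J(\tau))+\ip{\mu_t(\cdot|G)}{F-F\circ y_J}+\sum_{j=1}^J\frac{\eta_jf_{\max}}{K_jp_j}\notag\\
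&\le F(\tau)+\frac{f_{\max}}{K_J}+\sum_{j=1}^J\frac{\eta_jf_{\max}}{K_jp_j}.\label{eq:comp}
\end{align}

There are at most $K$ groups, each with at most $2^j$ cells of level $j$. Thus $-2\sqrt K/\eta_0-\sum_jj/\eta_j\le\Psi\le0$ on $W$. Substituting (\ref{eq:Y}) and (\ref{eq:comp}) in (\ref{eq:btl}),
\[
\E\sum_t\ip{\mu_t-w}{\ell_t}\le\frac{2\sqrt K}{\eta_0}+2\eta_0T\sqrt K+\sum_{j=1}^J\Big(\frac j{\eta_j}+\frac{\eta_jf_{\max}T}{K_jp_j}\Big)+\frac{f_{\max}T}{K_J}.
\]
Insert the values of $\eta_0,\ldots,\eta_J$ and apply (\ref{eq:red}) with $\kappa=\sum_jp_jC(2K_j)$.
\end{IEEEproof}

\begin{corollary}\label{cor:dens}
If $c(n)\le n^\gamma$ for all $n$, then ILMO with suitable parameters has $R(T)=O(f_{\max}T^{\beta(\gamma)})$. The implied constant depends only on $\gamma$.
\end{corollary}

\begin{IEEEproof}
Note that $f_{\max}\ge1$. For $\gamma\ge1$ take $J=0$ and $K=\lceil T^{1/3}\rceil$. For $\gamma<1$ take
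\[
K=\lceil3T^{1/(5-2\gamma)}\rceil,\qquad J=\lceil\log_2K\rceil,\qquad p_j=K^{-2}2^{-j(1+\gamma)/2}.
\]
Then $p\le3/K^2\le1/2$, $K_J\ge K^2$ and $C(2K_j)\le3K_j^\gamma$. Theorem \ref{thm:dens} bounds the regret by
\[
1+4\sqrt{KT}+2\sqrt{f_{\max}KT}\sum_{j\ge1}\sqrt j\,2^{-j(1-\gamma)/4}+\frac{f_{\max}T}{K^2}+3TK^{\gamma-2}\sum_{j\ge1}2^{-j(1-\gamma)/2}.
\]
Both series converge, and both $\sqrt{KT}$ and $TK^{\gamma-2}$ are $O(T^{\beta(\gamma)})$.
\end{IEEEproof}

\section{A Lower Bound on the Regret}\label{sec:low}

We perturb an equal revenue distribution, as Kleinberg and Leighton \cite{KL} do, and use the change of measure argument of \cite{ACFS}. The additional difficulty is that a bundle can test many thresholds at once. We choose the distribution so that any bundle with two informative boundaries loses a constant amount of revenue.

\begin{theorem}\label{thm:low}
Let $U_b(x,\theta)=-|x-\theta|$. For every $c$, $m$, $T\ge2$ and every randomized algorithm, there is a density bounded by $16$ for which i.i.d.\ types give $R(T)\ge\Phi(T)/1100$.
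\end{theorem}

\begin{IEEEproof}
\emph{Parameters.} Let $\rho(n)=\min_{k\le n}C(k)/k$. Then $\rho(n)\le\rho(1)=1$, and $\rho(n)\ge\rho(n-1)/2$ because $C$ is nondecreasing. Let $K$ be the least positive integer with $K^{3/2}\ge\rho(K)\sqrt T$. Then $K\ge2$, and minimality gives
\begin{equation}\label{eq:K}
K^{3/2}\le3(K-1)^{3/2}\le3\rho(K-1)\sqrt T\le\min\{3,6\rho(K)\}\sqrt T .
\end{equation}
Using in (\ref{eq:phi}) a value $k\le K$ that attains $\rho(K)$, we get $\Phi(T)\le2\sqrt{KT}$. Put $\epsilon=\sqrt{K/T}/120$. By (\ref{eq:K}), $40K\epsilon\le1$.

\emph{Instances.} We specify a distribution by $S(v)=P(\theta>v)$. Let
\[
S_0(v)=\begin{cases}1,&v\le0.4,\\ 0.4/v,&0.4\le v\le0.5,\\ 16(0.55-v),&0.5\le v\le0.55,\\ 0,&v\ge0.55.\end{cases}
\]
Then $2vS_0(v)\le0.8$, with equality on $[0.4,0.5]$. Divide $[0.45,0.5]$ into $K$ equal intervals, with interiors $I_i$ and midpoints $v_i$, and put
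\[
S_i(v)=S_0(v)+\epsilon\,(1-40K|v-v_i|)^+,\qquad i=1,\ldots,K.
\]
The densities $f_i$ and $f_0$ differ only on $I_i$, where $1.6\le f_0\le2$ and $|f_i-f_0|=40K\epsilon\le1$ almost everywhere. So each $f_i$ is a density bounded by $16$, and $f_i\ge0.6$ on $I_i$. Write $P_i$, $\E_i$ and $R_i$ for the law of the history, its expectation and the regret in instance $i$.

\emph{Revenue of a bundle.} Call a boundary \emph{active} if it lies in $(0.4,0.55)$. There are three cases.
\begin{itemize}
\item With no active boundary, almost all buyers pay the same amount $y$. Either $y=0$, or $(x+y)/2\le0.4$ for its predecessor $x$. The revenue is at most $0.8$.
\item With exactly one active boundary $\tau=(x+y)/2$, the expected revenue is $x+2(\tau-x)S_i(\tau)$. This is affine in $x\in[0,\tau]$, so it is at most $\max\{2\tau S_i(\tau),\tau\}$. That maximum exceeds $0.8$ only if $i\ge1$ and $\tau\in I_i$, and it is then the revenue of the single contract $2\tau\le1$.
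\item With two or more active boundaries, call the bundle a \emph{probe}. Let the last two be $(x+y)/2$ and $(y+z)/2$. Then $y>0.4$ and $z<1.1-y<0.7$. Almost surely no buyer pays more than $z$.
\end{itemize}
In every instance, therefore, a single contract is optimal among bundles of all sizes, and every step has nonnegative expected regret. The optimal revenue is $0.8$ in instance $0$. It is at least $2v_iS_i(v_i)\ge0.8+0.9\epsilon$ in instance $i\ge1$.

Among the steps whose bundle has a boundary in $I_i$, let $N_i'$ count the probes and $N_i$ the others. Then $\sum_iN_i\le T$, and the three cases give
\begin{equation}\label{eq:Ri}
R_i\ge0.9\,\epsilon\,(T-\E_iN_i),\qquad i\ge1 .
\end{equation}
A probe of size $s$ has boundaries in at most $\min\{s,K\}$ of the intervals $I_i$. Its expected regret in instance $0$ is at least
\[
0.1+C(s)-1\ge C(s)/10\ge\rho(K)\min\{s,K\}/10.
\]
Hence
\begin{equation}\label{eq:probe}
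\sum_i\E_0N_i'\le10R_0/\rho(K).
\end{equation}

\emph{Information.} The law of the buyer's choice depends only on the values of $S$ at the boundaries. It is thus the same in instances $0$ and $i$ unless a boundary $\tau$ lies in $I_i$. Suppose that one does, and bound the KL divergence by the $\chi^2$ divergence. If the bundle is not a probe, the choice is binary and $S_i(\tau)\in[4/5,8/9]$, so the divergence is at most $81\epsilon^2/8\le11\epsilon^2$. For a probe, data processing bounds it by
\[
\int\frac{(f_0-f_i)^2}{f_i}\le\frac1{20K}\cdot\frac{(40K\epsilon)^2}{0.6}\le134K\epsilon^2 .
\]
The chain rule gives $\KL(P_0\|P_i)\le11\epsilon^2\E_0N_i+134K\epsilon^2\E_0N_i'$. By (\ref{eq:probe}) and then (\ref{eq:K}),
\[
\frac1K\sum_{i=1}^K\KL(P_0\|P_i)\le\frac{11\epsilon^2T}{K}+\frac{1340\,\epsilon^2R_0}{\rho(K)}\le\frac{11}{14400}+\frac{0.56\,R_0}{\sqrt{KT}}.
\]

If $R_0\ge\sqrt{KT}/5$, instance $0$ proves the theorem. Otherwise the right side is less than $1/8$. Pinsker's and Jensen's inequalities then give
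\[
\frac1K\sum_i\E_iN_i\le\frac TK+\frac T4\le\frac{3T}4 .
\]
By (\ref{eq:Ri}), some $i$ has $R_i\ge0.9\,\epsilon T/4\ge\sqrt{KT}/550\ge\Phi(T)/1100$.
\end{IEEEproof}

\begin{corollary}\label{cor:exact}
Fix $m$, $\gamma>0$ and $f_{\max}\ge16$, and let $c(n)=n^\gamma$. The minimax regret over ordered preferences and densities bounded by $f_{\max}$ is $\Theta(T^{\beta(\gamma)})$.
\end{corollary}

\begin{IEEEproof}
Corollary \ref{cor:dens} gives the upper bound. Let $\gamma'=\min\{\gamma,1\}$. For $k\ge m$ we have $C(k)=1+m^\gamma((k/m)^\gamma-1)\ge(k/m)^\gamma$, and for $k<m$ we have $C(k)=1$. So $C(k)\ge k^{\gamma'}/m$ for all $k$. If $k\ge T^{1/(5-2\gamma')}$, the first term in (\ref{eq:phi}) is at least $T^{\beta(\gamma)}$. Otherwise the second is at least $m^{-1/3}T^{\beta(\gamma)}$. Now apply Theorem \ref{thm:low}.
\end{IEEEproof}

\section{Regret with a Fixed Number of Offers}\label{sec:fixed}

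Tekin and Liu also consider a seller who may never offer more than $m$ contracts. For $m\ge3$ and $\alpha=1$ they obtain regret $\tilde O(mT^{5/6})$. This restriction is the case $c(n)=\infty$ for $n>m$, so it needs no separate algorithm. The minimax regret turns out to decrease with $m$ until $m$ is about $T^{1/5}$.

\begin{corollary}
With at most $m$ offers per step, QLMO has regret
\[
O\big((m^{-1/3}T^{2/3}+T^{3/5})\log T\big)
\]
on every sequence of types. Every algorithm has regret $\Omega(m^{-1/3}T^{2/3}+T^{3/5})$ on some instance of Theorem \ref{thm:low}. Both constants are absolute.
\end{corollary}

\begin{IEEEproof}
Here $\Phi(T)=\min_{k\le m}\{\sqrt{kT}+k^{-1/3}T^{2/3}\}$. The second term is at least $m^{-1/3}T^{2/3}$, and one of the two terms is always at least $T^{3/5}$. The choice $k=\min\{m,\lceil T^{1/5}\rceil\}$ matches these bounds up to a constant. Apply Theorem \ref{thm:low} and Corollary \ref{cor:main}, in whose proof the exploration bundles have at most $k\le m$ contracts.
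\end{IEEEproof}

\section{Discussion}\label{sec:disc}

In \cite{Zuo,DLS}, menus with a few lotteries achieve regret $\tilde O(\sqrt T)$ in dynamic pricing. With lotteries a seller can test two prices and earn the average of their revenues. No such device exists in contract selection: on the instances of Theorem \ref{thm:low}, a second informative boundary costs a constant amount of revenue. The regret is consequently $\Omega(T^{3/5})$ even if any number of contracts can be offered free of charge.

In bandits with paid observations \cite{SBCA}, a payment buys the loss of one more arm. Here the observations are comparisons with a single type, and are most useful in differences. Formula (\ref{eq:phi}) describes the resulting tradeoff. Its second term favors the bundle size with the lowest cost per contract, and its first term limits how large a useful bundle can be.

The algorithms of \cite{TL} call an oracle for a combinatorial problem. Our set $W$ is a linear image of the unit flow polytope of an acyclic graph, whose nodes record the last contract and the number of contracts used. So (\ref{eq:ftrl}) is a convex program of size polynomial in $T$, and a bundle can be sampled by following the flow. We have analyzed exact minimizers and have not studied numerical precision.

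For general costs, and for arbitrary type sequences, a factor $O(\log T)$ remains between our bounds. Like \cite{TL}, we assume that the payoff function is known. We do not treat the recommendation example of \cite{TL}, whose rewards and acceptance regions have a different form.

\end{document}
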